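\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defi}{Definition}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{theo}[defi]{Theorem}
\newtheorem{probl}{Problem}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of the Minimum Cut Bound\\ for Assisted Entanglement Distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alice, Bob and a fixed number of helpers share many independent copies of a finite-dimensional mixed state. Dutil and Hayden showed that, if the helpers measure and announce their results, Alice and Bob can distill entanglement at any rate below the minimum cut coherent information. We give a short proof of this theorem. Each helper makes a fixed measurement that depends only on the dimension of his system. For $0<s<1$, an elementary inequality bounds the average of $\Tr\rho^{1+s}$ after one such measurement by two terms of the same form. Repeating it gives one term for each cut, and the theorem follows by concavity and hashing. The argument uses no typical subspaces, smoothing, state merging or decoupling theorem. The same inequality also proves the hashing bound, so no coding theorem has to be assumed.
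\end{abstract}

\section{Introduction}

Two distant laboratories in a quantum network are usually linked through intermediate stations, and noise leaves the whole network in a mixed state. The stations can help the two end users, Alice and Bob, by measuring their systems and reporting the outcomes. The main theorem of Dutil and Hayden \cite[Theorems 8 and 14]{DH} gives a distillation rate that such help always makes possible. Assign each station to Alice or to Bob, compute the coherent information across the resulting cut, and take the worst assignment.

For pure states this is the entanglement of assistance problem, whose asymptotic solution is due to Smolin, Verstraete and Winter \cite{SVW} and Horodecki, Oppenheim and Winter \cite{HOW}. The mixed state proof in \cite{DH} starts from a result of \cite{HOW} on random measurements of typical subspaces, which comes out of the analysis of state merging. It breaks ties between entropies by a perturbation, controls all cuts by Markov's inequality and a union bound, and converts trace distances to entropies by the Fannes inequality. The $m$ helpers then act in turn on nested blocks, using $n^m$ copies in total.

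It would be simpler to let everyone measure at once and compute the average purity of Bob's state. This gives a sum over cuts, familiar from random tensor networks \cite{RTN}. The sum involves collision entropies, however, and these can be smaller than the von Neumann entropies. Dutil \cite{Dutil} conjectured that a small change to the many-copy state would close this gap for all marginals together, but Collins \cite{Collins} has disproved the conjecture. Colomer and Winter \cite{CW} avoid it by proving a simultaneous decoupling theorem, which they apply to assisted distillation in their Section 6.2. Theirs is the most direct earlier treatment we know. They expand the decoupling error as a telescoping sum, prove a multipartite second moment bound for each term, and then treat the terms separately by smoothing or by interpolation of norms. The expansion was found independently by Cheng, Gao and Berta \cite{CGB} and was developed further by Sen \cite{Sen}.

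Here we keep the simple sum over cuts and change the exponent from $2$ to $1+s$. If $\rho_x$ is Bob's suitably scaled operator after a helper $C$ obtains the outcome $x$, we show that
\begin{equation}\label{eq:intro}
\E_x\Tr\rho_x^{1+s}\le \Tr(\rho^{CB})^{1+s}+\Tr(\rho^{B})^{1+s},\qquad 0<s<1.
\end{equation}
The same functional appears on both sides, so the inequality can be applied again for each further helper. Letting $s\to0$ at the end gives von Neumann entropies. We never need to show that the state left by the helpers is close to any other state, which is where the earlier proofs spend their effort.

Several ideas in the proof are borrowed. Estimating Bob's entropy and that of the purifying system separately follows \cite{DH}. Bounding a moment of order $1+s$ by Jensen's inequality and the subadditivity of $u^s$ is Hayashi's method for privacy amplification \cite{Hay1}, whose quantum version uses pinching \cite{Hay2}. Dupuis \cite{Dupuis} showed that R\'enyi entropies can replace smoothing in decoupling. Closest in technique is the work of Cheng, Gao, Hirche, Huang and Liu \cite{CGHHL}, who replace pinching by a trace inequality for $\log(X+Y)-\log Y$, and its use with a Jensen step for decoupling a single system \cite{BCY,Yamasaki}. Our trace inequality for $(X+Y)^s-Y^s$ can be deduced from a theorem of Ando \cite{Ando} and H\"older's inequality, although we prove it directly. The contribution of this paper is the estimate (\ref{eq:intro}), in a form that can be iterated, and the resulting proof of the theorem.

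\medskip
\noindent\textbf{Structure of the paper:} Section \ref{sec:task} recalls the problem. Section \ref{sec:one} proves Eq.~(\ref{eq:intro}), and Section \ref{sec:multi} deduces the theorem for any number of helpers. For completeness, the appendix proves two standard results that we quote, the operator Jensen inequality and the hashing inequality.

\medskip
\noindent\textbf{Notation:} All systems have finite dimension, and logarithms are to base two. Superscripts indicate marginals, also for positive operators that are not normalized. We write $S(B)_\psi$ for the von Neumann entropy and $I(A\rangle B)_\psi=S(B)_\psi-S(AB)_\psi$ for the coherent information. The first is concave in $\psi$ and the second is convex \cite{LR}. The R\'enyi entropy
\[
S_{1+s}(B)_\psi:=-\frac1s\log\Tr(\psi^B)^{1+s}
\]
is additive on tensor products and tends to $S(B)_\psi$ as $s\to0$. The symbol $\E_x$ always denotes the \emph{uniform} average over $x$.

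\section{The Task}\label{sec:task}

Alice holds $A$, Bob holds $B$, and the helpers hold $C_M=C_1\cdots C_m$. A \emph{cut} is a subset $\T\subseteq\{C_1,\ldots,C_m\}$, possibly empty, and $\overline{\T}$ is its complement.

\begin{probl}[Assisted distillation \cite{DH}]
The parties share $n$ copies of a state $\psi^{C_MAB}$. Each helper applies a POVM to his $n$ systems and sends the outcome to Alice and Bob, who continue with local operations and classical communication (LOCC). A rate $r\ge0$ is \emph{achievable} if they can obtain a maximally entangled state of rank $2^{nr+o(n)}$ with average fidelity tending to one. Which rates are achievable?
\end{probl}

When there are no helpers, the supremum of the achievable rates is the distillable entanglement $D(\psi^{AB})$.

\begin{defi}
The one-shot and asymptotic entanglement of assistance are
\[
D_A(\psi):=\sup\sum_x p_x D(\psi_x^{AB}),\qquad
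D_A^\infty(\psi):=\lim_{n\to\infty}\frac1n D_A(\psi^{\otimes n}).
\]
The supremum is over the choice of a rank one POVM for each helper. Here $x$ is the list of outcomes, $p_x$ is its probability and $\psi_x^{AB}$ is the state it leaves. The minimum cut coherent information is
\begin{equation}\label{eq:mincut}
I^c_{\min}(\psi):=\min_{\T} I(A\T\rangle B\overline{\T})_\psi=\min_{\T}S(B\T)_\psi-S(C_MAB)_\psi .
\end{equation}
\end{defi}

The limit exists because $D_A$ is superadditive. Allowing POVMs of higher rank, or communication among the helpers, cannot decrease $D_A$, so our bounds cover those variants too. In \cite{DH}, $D_A^\infty$ is defined through achievable rates for one helper and through regularization for several. We prove the theorem in both senses.

As in \cite{DH}, Alice and Bob finish by hashing.

\begin{lem}[Hashing inequality, Devetak and Winter \cite{DW}]\label{lem:hash}
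Every bipartite state satisfies $D(\psi^{AB})\ge I(A\rangle B)_\psi$.
\end{lem}

\section{One-shot Estimate for a Single Helper}\label{sec:one}

\subsection{Definition of the measurement}

Fix an orthonormal basis $\ket1,\ldots,\ket d$ of a system $C$. For each string $x\in\{1,i,-1,-i\}^d$, define the unnormalized vector
\[
\ket x:=\sum_{a=1}^d x_a\ket a .
\]
Since $\E_x\proj x=I$, the operators $4^{-d}\proj x$ form a rank one POVM. We call it the \emph{phase measurement}.

For an operator $\rho=\sum_{a,b}\ket a\bra b\otimes\rho_{ab}\ge0$ on $CB$, let $\rho_x:=\bra x\rho\ket x$, a positive operator on $B$. The average $\E_x[x_a\bar x_b\bar x_c x_e]$ is one if $(a,c)=(b,e)$ or $(a,b)=(c,e)$, and is zero otherwise. Therefore
\begin{equation}\label{eq:second}
\E_x\big[\proj x\otimes\rho_x\big]
= I\otimes\rho^B+\rho-\sum_a\proj a\otimes\rho_{aa}
\;\le\;\rho+I\otimes\rho^B .
\end{equation}

\subsection{The moment inequality}

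Fix $0<s<1$. We use two textbook facts about the power $u^s$. The first is the formula
\begin{equation}\label{eq:int}
u^s=\int_0^\infty\Big(1-\frac{t}{t+u}\Big)\,d\mu(t)\quad(u\ge0),\qquad d\mu(t):=\frac{\sin\pi s}{\pi}\,t^{s-1}dt .
\end{equation}
The second is the operator Jensen inequality \cite{HP} combined with operator monotonicity (see Appendix \ref{app:jensen}). If $Y_x\ge0$ and $\sum_xV_x^\dagger V_x=I$, then
\begin{equation}\label{eq:jensen}
\sum_xV_x^\dagger Y_xV_x\le W\quad\Longrightarrow\quad\sum_xV_x^\dagger Y_x^sV_x\le W^s .
\end{equation}

\begin{lem}\label{lem:trace}
For operators $X,Y\ge0$ and $0<s<1$,
\[
\Tr[X(X+Y)^s]\le\Tr X^{1+s}+\Tr[XY^s].
\]
\end{lem}

\begin{proof}
For $t>0$, put $P_t=t(t+Y)^{-1}$ and $Q_t=(t+X+Y)^{-1}$. Then $P_t-tQ_t=P_tXQ_t$, so Eq.~(\ref{eq:int}) gives $(X+Y)^s-Y^s=\int P_tXQ_t\,d\mu$. Since $0\le XP_tX\le X^2$ and $0\le Q_t\le(t+X)^{-1}$,
\[
\Tr\big[X\big((X+Y)^s-Y^s\big)\big]=\int\Tr[XP_tX\,Q_t]\,d\mu
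\le\int\Tr[X^2(t+X)^{-1}]\,d\mu=\Tr X^{1+s}.\qedhere
\]
\end{proof}

\begin{lem}[One helper]\label{lem:one}
For every operator $\rho\ge0$ on $CB$ and $0<s<1$,
\[
\E_x\Tr\rho_x^{1+s}\le\Tr\rho^{1+s}+\Tr(\rho^B)^{1+s}.
\]
\end{lem}

\begin{proof}
Equation (\ref{eq:second}) is the hypothesis of (\ref{eq:jensen}) for $V_x=2^{-d}\bra x\otimes I^B$, $Y_x=\rho_x$ and $W=\rho+I\otimes\rho^B$. Using (\ref{eq:jensen}) and then Lemma \ref{lem:trace}, we get
\begin{align*}
\E_x\Tr\rho_x^{1+s}
&=\Tr\Big[\rho\;\E_x\big[\proj x\otimes\rho_x^s\big]\Big]\\
&\le\Tr\big[\rho\,(\rho+I\otimes\rho^B)^s\big]\\
&\le\Tr\rho^{1+s}+\Tr\big[\rho\,(I\otimes\rho^B)^s\big].
\end{align*}
The last term equals $\Tr(\rho^B)^{1+s}$.
\end{proof}

\section{Achievable Rates for Many Helpers}\label{sec:multi}

\begin{theo}[Dutil and Hayden \cite{DH}]\label{thm:main}
For every $m\ge1$ and every finite-dimensional state $\psi^{C_MAB}$,
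\begin{equation}\label{eq:main}
D_A^\infty(\psi)\ge\max\big\{I(A\rangle B)_\psi,\;I^c_{\min}(\psi)\big\},
\end{equation}
and every nonnegative rate below the right hand side is achievable.
\end{theo}

For $m=1$ we have $I^c_{\min}(\psi)=\min\{I(AC\rangle B)_\psi,I(A\rangle BC)_\psi\}$, so the statement includes the single helper theorem of \cite{DH}.

Let every helper perform the phase measurement. From now on $x=(x^{(1)},\ldots,x^{(m)})$ is the list of their outcomes, $\ket x=\ket{x^{(1)}}\otimes\cdots\otimes\ket{x^{(m)}}$, and $\rho_x=\bra x\rho\ket x$. The cuts appear when Lemma \ref{lem:one} is repeated.

\begin{lem}[Sum over cuts]\label{lem:many}
For every operator $\rho\ge0$ on $C_MB$ and $0<s<1$,
\[
\E_x\Tr\rho_x^{1+s}\le\sum_{\T}\Tr(\rho^{B\T})^{1+s}.
\]
\end{lem}

\begin{proof}
We use induction on $m$, the case $m=0$ being an equality. Fix $y=(x^{(1)},\ldots,x^{(m-1)})$. Lemma \ref{lem:one}, applied to the operator $\bra y\rho\ket y$ on $C_mB$, gives
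\[
\E_{x^{(m)}}\Tr\rho_x^{1+s}\le\Tr\big(\bra y\rho\ket y\big)^{1+s}+\Tr\big(\bra y\Tr_{C_m}\rho\,\ket y\big)^{1+s}.
\]
Average over $y$ and apply the induction hypothesis to both terms, with $C_mB$ in the role of $B$ for the first. The first term yields the cuts that contain $C_m$, and the second yields the others.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We begin with a single copy, purified by a system $R$. Let $N$ be the number of lists $x$. An outcome $x$ with probability $p_x>0$ leaves a state $\psi_x^{ABR}$, which is pure because the POVMs have rank one. Since $\sum_xp_x\psi_x^R=\psi^R$, concavity of the entropy gives
\begin{equation}\label{eq:R}
\sum_xp_xS(AB)_{\psi_x}=\sum_xp_xS(R)_{\psi_x}\le S(R)_\psi=S(C_MAB)_\psi .
\end{equation}

To bound Bob's entropy, take $\rho=\psi^{C_MB}$, so that $\rho_x=Np_x\psi_x^B$. Let $\lambda_{xj}$ be the nonzero eigenvalues of $\psi_x^B$. The numbers $p_x\lambda_{xj}$ form a probability distribution, and concavity of the logarithm gives
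\begin{align*}
\log\E_x\Tr\rho_x^{1+s}
&=\log\sum_{x,j}p_x\lambda_{xj}\,(Np_x\lambda_{xj})^s\\
&\ge s\sum_xp_x\log(Np_x)-s\sum_xp_xS(B)_{\psi_x}.
\end{align*}
The first sum in the last line is nonnegative, because the entropy of $(p_x)$ is at most $\log N$. There are $2^m$ cuts, so Lemma \ref{lem:many} bounds the left hand side by $m-s\min_\T S_{1+s}(B\T)_\psi$. Dividing by $s$ and using Eq.~(\ref{eq:R}), we obtain
\begin{equation}\label{eq:oneshot}
J(\psi):=\sum_xp_xI(A\rangle B)_{\psi_x}\;\ge\;\min_\T S_{1+s}(B\T)_\psi-S(C_MAB)_\psi-\frac ms .
\end{equation}
Also $J(\psi)\ge I(A\rangle B)_\psi$, since the coherent information is convex and $\sum_xp_x\psi_x^{AB}=\psi^{AB}$.

Now apply these two bounds to $\psi^{\otimes n}$, with each helper performing the phase measurement of his whole system $C_i^n$. By additivity,
\[
\frac1nJ(\psi^{\otimes n})\ge\max\Big\{I(A\rangle B)_\psi,\;\min_\T S_{1+s}(B\T)_\psi-S(C_MAB)_\psi-\frac m{sn}\Big\}.
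\]
Let $n\to\infty$ and then $s\to0$. By Eq.~(\ref{eq:mincut}), $\liminf_n\frac1nJ(\psi^{\otimes n})$ is at least the right hand side of Eq.~(\ref{eq:main}). Lemma \ref{lem:hash} gives $D_A\ge J$, and Eq.~(\ref{eq:main}) follows.

Finally, given a rate $r\ge0$ below this bound, fix $n$ with $J(\psi^{\otimes n})>nr$. The helpers measure their copies in blocks of $n$, and the fewer than $n$ left over are ignored. Bob stores each block's outcome in a classical register. He and Alice then hold independent copies of a bipartite state with coherent information $J(\psi^{\otimes n})$, so $r$ is achievable by Lemma \ref{lem:hash}.
\end{proof}

\section{Discussion}

The minimum cut bound follows from one inequality about one helper. The protocol is explicit, and the helpers need to know neither the state nor each other's outcomes. The proof also gives the one-shot bound (\ref{eq:oneshot}) on $D_A$, whose correction $m/s$ does not depend on any dimension. For pure $\psi$, the term $S(C_MAB)_\psi$ vanishes and we recover the achievability part of the minimum cut formula of \cite{HOW}.

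We chose the phase measurement because Eq.~(\ref{eq:second}) can be checked by inspection. It has many outcomes and so uses much classical communication, which is free in this problem. Nothing else about it matters: the proof applies to any finite family of vectors with $\E_x\proj x=I$ that satisfies the upper bound in Eq.~(\ref{eq:second}) for all $\rho\ge0$. The rate we obtain is that of \cite{DH}, and we make no claim that it is optimal for mixed states.

\begin{thebibliography}{99}
\bibitem{DH} N. Dutil and P. Hayden, Assisted entanglement distillation, \emph{Quantum Inf. Comput.} 11 (2011), 496--520. arXiv:1011.1972.
\bibitem{SVW} J. A. Smolin, F. Verstraete and A. Winter, Entanglement of assistance and multipartite state distillation, \emph{Phys. Rev. A} 72 (2005), 052317.
\bibitem{HOW} M. Horodecki, J. Oppenheim and A. Winter, Quantum state merging and negative information, \emph{Commun. Math. Phys.} 269 (2007), 107--136.
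\bibitem{RTN} P. Hayden, S. Nezami, X.-L. Qi, N. Thomas, M. Walter and Z. Yang, Holographic duality from random tensor networks, \emph{JHEP} 11 (2016), 009.
\bibitem{Dutil} N. Dutil, \emph{Multiparty quantum protocols for assisted entanglement distillation}, PhD thesis, McGill University, 2011. arXiv:1105.4657.
\bibitem{Collins} B. Collins, The failure of simultaneous quantum typicality, arXiv:2609.25726.
\bibitem{CW} P. Colomer and A. Winter, Decoupling by local random unitaries without simultaneous smoothing, and applications to multi-user quantum information tasks, arXiv:2304.12114.
\bibitem{CGB} H.-C. Cheng, L. Gao and M. Berta, Quantum broadcast channel simulation via multipartite convex splitting, arXiv:2304.12056.
\bibitem{Sen} P. Sen, Fully smooth one shot multipartite covering and decoupling of quantum states via telescoping, arXiv:2410.17893.
\bibitem{Hay1} M. Hayashi, Exponential decreasing rate of leaked information in universal random privacy amplification, \emph{IEEE Trans. Inf. Theory} 57 (2011), 3989--4001.
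\bibitem{Hay2} M. Hayashi, Precise evaluation of leaked information with secure randomness extraction in the presence of quantum attacker, \emph{Commun. Math. Phys.} 333 (2015), 335--350.
\bibitem{Dupuis} F. Dupuis, Privacy amplification and decoupling without smoothing, \emph{IEEE Trans. Inf. Theory} 69 (2023), 7784--7792.
\bibitem{CGHHL} H.-C. Cheng, L. Gao, C. Hirche, H.-W. Huang and P.-C. Liu, Sharp estimates of quantum covering problems via a novel trace inequality, arXiv:2507.07961.
\bibitem{BCY} M. Berta, H.-C. Cheng and Y. Yao, Tight any-shot quantum decoupling, arXiv:2602.17430.
\bibitem{Yamasaki} H. Yamasaki, Quantum information decoupling beyond finite dimensions, arXiv:2607.26123.
\bibitem{Ando} T. Ando, Comparison of norms $|||f(A)-f(B)|||$ and $|||f(|A-B|)|||$, \emph{Math. Z.} 197 (1988), 403--409.
\bibitem{LR} E. H. Lieb and M. B. Ruskai, Proof of the strong subadditivity of quantum-mechanical entropy, \emph{J. Math. Phys.} 14 (1973), 1938--1941.
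\bibitem{DW} I. Devetak and A. Winter, Distillation of secret key and entanglement from quantum states, \emph{Proc. R. Soc. A} 461 (2005), 207--235.
\bibitem{HP} F. Hansen and G. K. Pedersen, Jensen's operator inequality, \emph{Bull. London Math. Soc.} 35 (2003), 553--564.
\bibitem{MDSFT} M. M\"uller-Lennert, F. Dupuis, O. Szehr, S. Fehr and M. Tomamichel, On quantum R\'enyi entropies: a new generalization and some properties, \emph{J. Math. Phys.} 54 (2013), 122203.
\end{thebibliography}

\appendix
\section{Proofs of the Standard Results}

\subsection{The operator Jensen inequality}\label{app:jensen}

To prove (\ref{eq:jensen}), fix $t>0$ and put $Z_x=t+Y_x$ and $Z=\sum_xV_x^\dagger Z_xV_x\le t+W$. With $G_x=Z_x^{-1}V_x-V_xZ^{-1}$, expanding the product gives
\[
0\le\sum_xG_x^\dagger Z_xG_x=\sum_xV_x^\dagger Z_x^{-1}V_x-Z^{-1}.
\]
Hence $\sum_xV_x^\dagger(t+Y_x)^{-1}V_x\ge Z^{-1}\ge(t+W)^{-1}$. Inserting this in Eq.~(\ref{eq:int}) proves the claim. \qed

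\subsection{Proof of Lemma \ref{lem:hash}}

We follow the usual route through Uhlmann's theorem, as in \cite{HOW}, with Lemma \ref{lem:one} supplying the estimate. Section \ref{sec:one} did not use hashing, so this is not circular. For $\rho\ge0$, $\sigma>0$ and $0<s<1$, set
\[
Q_s(\rho\|\sigma):=\Tr(\sigma^{-\gamma}\rho\,\sigma^{-\gamma})^{1+s},\qquad\gamma:=\frac{s}{2(1+s)}.
\]
This quantity is multiplicative on tensor products. For a state $\rho$, the number $\frac1s\log Q_s$ is the sandwiched R\'enyi divergence of order $1+s$, and we use two of its basic properties \cite{MDSFT}. First, it tends to $\Tr\rho(\log\rho-\log\sigma)$ as $s\to0$. Second, it is at least the divergence of order $1/2$, which means that $Q_s(\rho\|\sigma)\ge F(\rho,\sigma)^{-2s}$ for the fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$.

Choose a purification $\psi^{ABR}$ with $\psi^R>0$. Alice locally prepares a maximally entangled state $\Phi^{A_1A'}$ of rank $K$, performs the phase measurement on $AA'$, and sends the outcome to Bob. There are $N$ outcomes, and outcome $x$ has probability $p_x$ and leaves a pure state $\phi_x^{A_1BR}$. Put $\sigma=(I^{A_1}/K)\otimes\psi^R$ and $F_x=F(\phi_x^{A_1R},\sigma)$.

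Apply Lemma \ref{lem:one} to $\sigma^{-\gamma}(\Phi^{A_1A'}\otimes\psi^{AR})\sigma^{-\gamma}$, with $AA'$ as the measured system. The marginal of this operator on $A_1R$ is $\sigma^{1/(1+s)}$, so
\[
\sum_xp_x(Np_x)^s\,Q_s(\phi_x^{A_1R}\|\sigma)\le\eta+1,\qquad
\eta:=K^s\,Q_s(\psi^{AR}\|I^A\otimes\psi^R).
\]
The fidelity bound and concavity of the logarithm now give
\[
\log(1+\eta)\ge s\sum_xp_x\log(Np_x)-s\sum_xp_x\log F_x^2\ge-s\log\sum_xp_xF_x^2 .
\]
The state $\sigma$ is purified by $\Phi^{A_1B_1}$ together with a purification of $\psi^R$. By Uhlmann's theorem, Bob therefore has an isometry, depending on $x$, after which $A_1B_1$ has fidelity at least $F_x$ with $\Phi^{A_1B_1}$. The average squared fidelity is thus at least $(1+\eta)^{-1/s}$.

Let $0\le r<I(A\rangle B)_\psi$, and run this protocol on $\psi^{\otimes n}$ with $K=\lfloor2^{nr}\rfloor$. Then
\[
\eta\le\big(2^{sr}Q_s(\psi^{AR}\|I^A\otimes\psi^R)\big)^n .
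\]
As $s\to0$, the number $\frac1s\log Q_s(\psi^{AR}\|I^A\otimes\psi^R)$ tends to $S(R)_\psi-S(AR)_\psi=-I(A\rangle B)_\psi$. For a sufficiently small fixed $s$ we therefore have $\eta\to0$ as $n\to\infty$, and the rate $r$ is achievable. \qed

\end{document}
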